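# The Computational Limits of Containing Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attack game of Valizadeh and van Dijk, security follows from an assumed learning rate of the defender. We ask when an efficient defender can actually learn every attack while blocking little benign traffic.

We prove a dichotomy for polynomial-size defenders, circuit-samplable benign traffic, and attacks whose packets form a set of small benign mass with an efficient nondeterministic verifier. If NP has errorless heuristic circuits on all circuit-samplable distributions, then one defender, told neither the attack nor the benign distribution, contains even unbounded attackers. Otherwise, at infinitely many sizes, there is an attack against which no efficient defender does noticeably better than dropping packets at random. Assuming $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, we also obtain a uniform defender for efficiently decidable attacks that tolerates noise injection.

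Finally, the ability to invert every circuit suffices to bound the expected progress of a known attacker with a short secret key and no feedback. We show that, relative to an oracle, it fails against one fixed polynomial-time attacker that merely sees which of its moves succeed.

## 1 Introduction

A defense system that captures attack samples can turn them into a filter. Valizadeh and van Dijk [1] model this as a Markov game in which the next attack is blocked with probability $f(l)$ after $l$ samples. Their goal is a guarantee in the style of cryptography: an attacker with $T_{bud}$ moves should reach objective $k$ with probability at most $poly(T_{bud})\,negl(k)$. They prove such a bound when $1-f(l)$ decays quadratically, and they show that a stagnating $f$ loses.

The learning rate is an input to that analysis. Its authors conclude that a defender needs a method that learns quickly for every possible exploit. They leave two problems open: determining the learning rate against a worst-case adversary, and handling maliciously chosen samples together with the false positives they cause.

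Computation is central to both problems. A worm that disguises its packets with a pseudorandom function has a short description, yet no efficient defender can learn it. It is natural to guess that cryptography is the only obstruction. Our results identify a different condition, the existence of *errorless* average-case algorithms for NP.

**Our Approach.** We replace $f$ by actual packets and filters, and we count excessive false positives as a win for the attacker. We reduce containment to an offline task: certifying that a batch of benign packets contains few instances of any exploit. For the lower bound on feedback, we construct an attacker that learns from the defender's success. Blocking its predictable packets shows the attacker which of its packets are unpredictable.

**Contributions & Results.**

- **A dichotomy (Theorem 3).** Consider circuit-samplable benign traffic and nondeterministically verifiable attack sets of small benign mass. A polynomial-size defender that contains all of them exists if and only if NP is errorless-easy for circuits on all circuit-samplable distributions. If it exists, its guarantee is independent of $T_{bud}$. If it does not, learning can stagnate at the level of chance, at infinitely many sizes.
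- **A universal defender (Theorem 2).** Assume $\mathrm{DistNP}\subseteq\mathrm{AvgP}$. Let unknown $s$-bit programs with running time $\tau$ sample the benign traffic and decide an attack set of small benign mass. Then one polynomial-time defender, at constant false positive rate, needs to capture only $O(s+\log\tau)$ unblocked attack packets. If the mass is negligible, injected noise adds only a logarithmic term.
- **Feedback defeats learning without cryptography (Theorem 5).** Relative to an oracle, every circuit can be inverted efficiently, and yet one uniform attacker reduces every polynomial-size defender to chance level. This attacker observes only its own progress, as in [1]. Without that observation, its expected progress can be bounded independently of its polynomial budget.

The reduction to certification (Theorem 1) is unconditional. The hypotheses of Theorems 2 and 3(a) are false if one-way functions exist. These theorems locate the hardness on which uncontainable attacks rest, and they are not proposals for a practical system.

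**Paper Organization.** Section 2 discusses earlier work, and Section 3 defines the game. Section 4 states the results, and Section 5 applies them to two defenses. Section 6 lists open problems. The appendices contain the proofs.

## 2 Background and Related Work

The follow-up [2] to [1] studies worm propagation under a prescribed learning rate, and again leaves deceptive attackers open. Newsome *et al.* [3] and Perdisci *et al.* [4] defeat particular signature generators with crafted samples and injected noise. Venkataraman *et al.* [5] prove mistake lower bounds for pattern-extraction learners. Goel *et al.* [6] and Yu and Blanchard [7] study the statistical cost of mixing i.i.d. and adversarial examples. These works do not characterize when efficient containment is possible.

Impagliazzo and Levin [8], Naor and Rothblum [9], and Hirahara and Nanashima [10] show that a passive observer can learn efficient processes if one-way functions do not exist. Theorem 4 applies their method. Theorem 5 shows that no relativizing argument extends it to processes that react to the learner. Wee [11] and Xiao [12] give other oracle worlds with hardness but no one-way functions. Xiao's is the closest to ours: PAC learning is hard there for a worst-case secret concept. We borrow his idea of a powerful oracle that sees a secret table only when shown its key. Our attacker is uniform and has to obtain its keys from the defender. It does so by list decoding an extractor code [13].

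Hirahara and Nanashima [14, 15] derive agnostic learning and inductive inference from errorless average-case easiness of NP. Their data come from an efficient sampler. In Theorems 2 and 3(a), an unbounded adversary that sees the learner's state chooses the attack samples. Cavalar *et al.* [16] study the related task of verifying a samplable distribution from adversarial samples.

Vadhan [17] and Kothari and Livni [18] turn refutation algorithms into batch learners by hybrid arguments. Theorem 1 is an online, one-sided relative of their results, with a binomial potential in the style of Freund [19]. Lemma 1 is a version of Hirahara's algorithmic language compression [20]. We combine it with Goldwasser–Sipser hashing [21] and Vapnik–Chervonenkis symmetrization. Theorem 3(b) uses the search-to-decision reduction of Ben-David *et al.* [22]. It also combines instances by a monotone function, as Bogdanov and Safra [23] do for errorless heuristics.

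## 3 Game Modeling

### 3.1 The Game with Packets and Filters

**[Game Setup]** Packets are strings in $\{0,1\}^n$, and benign packets follow a distribution $\mu$. An exploit is described by its *footprint* $E$, the set of all its variants. A *filter* is a circuit, identified with the set $F$ of packets it blocks.

We fix dyadic probabilities $p,\gamma\in(0,1]$ and a rational false positive budget $\epsilon\in(0,1)$. In each move the defender deploys a filter $F$, and the attacker then sends a packet $x\in E$. If $x\notin F$, the packet *passes*, and the attacker's progress $i$ increases by one with probability $p$. Independently, the packet is *sampled* and given to the defender with probability $\gamma$. We omit the honeypot samples of [1]. Our upper bounds do not need them, and our lower bounds hold even for $\gamma=1$.

We write $w(k,T_{bud})$ for the probability that, within $T_{bud}$ moves, either $i$ reaches $k$ or some deployed filter has $\mu(F)>\epsilon$.

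**[Attacker]** A *blind* attacker observes nothing. An *adaptive* attacker observes $i$, as in [1]. An *omniscient* attacker is computationally unbounded and sees the defender's entire state.

To model noise injection, we let the attacker spend up to $D$ moves on *decoys*. These are arbitrary packets outside $E$. They make no progress, and they reach the defender as if they were attack samples. Unless stated otherwise, $D=0$.

**[Defender]** The defender is randomized, keeps state, and can draw independent samples from $\mu$. It is either a uniform algorithm or a circuit. Its cost bounds both its setup and its work per move.

### 3.2 Complexity Assumptions

An *errorless heuristic* for a set outputs either the correct membership bit or $\bot$ on every input. The assumption $\mathrm{DistNP}\subseteq\mathrm{AvgP}$ is standard [24]. We use only the following consequence: every NP language has a polynomial-time errorless heuristic that outputs $\bot$ on at most $1/32$ of the inputs of each length.

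A *threat of size $N$* is a pair $(\mu,E)$, where $\mu$ is sampled by a circuit of size at most $N$, and
$$E=\{x:\exists y\ V(x,y)=1\}$$
for a circuit $V$ of size at most $N$. This covers the range of any efficient mutation engine, with $y$ as its seed.

**Hypothesis H.** For every threat $(\mu,E)$ of size $N$, the set $E$ has an errorless heuristic circuit of size $poly(N)$ that outputs $\bot$ with $\mu$-probability at most $1/N$.

Thus H says that NP is easy on average when the instances, the distributions and the algorithms are all given by circuits.

Finally, we say that *circuits are invertible* if there is a randomized algorithm $I$ with the following property. For every circuit $C$ and $\delta>0$, it runs in time $poly(|C|/\delta)$, and for uniform $r$ the pair $(C(r),I(C,\delta,C(r)))$ is within statistical distance $\delta$ of $(C(r),r)$. This excludes one-way functions, even ones computed with advice.

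Logarithms are binary, and $\sigma\ge1$ is a confidence parameter.

## 4 Security Analysis

### 4.1 Containment from Certification

**Definition 1.** An *$(m,L,\kappa,\zeta)$-certifier* for $(\mu,E)$ is a randomized test on $m$-tuples of packets, which may draw its own samples from $\mu$. It accepts a tuple drawn from $\mu^m$ with probability at least $\kappa$. It accepts each fixed tuple having at least $L$ entries in $E$ with probability at most $\zeta$.

A certifier outputs one bit and need not identify any exploit. This is enough to build a filter.

**Theorem 1 (Containment from Certification).** *Let $R$ be an $(m,L,\kappa,\zeta)$-certifier, and let $\epsilon_0,\beta\in(0,1)$ satisfy*
$$\kappa-\zeta\ \ge\ \beta+\Pr[\mathrm{Bin}(m,\epsilon_0)<L+D].$$
*There is a defender that uses $R$ as a black box, with $poly(n,m,1/\beta,\sigma)$ steps and calls, and has the following guarantee. Except with probability $2^{-\sigma}$ over its setup, in every play all filters have mass at most $\epsilon_0+1/m$, and fewer than $L$ attack packets both pass and are sampled.*

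*Consequently, for $\epsilon\ge\epsilon_0+1/m$ and every omniscient attacker,*
$$w(k,T_{bud})\le 2^{-\sigma}+2^{L}e^{-gk/2},\qquad g=\frac{\gamma}{\gamma+p-\gamma p}.\tag{1}$$

We mostly use the parameters
$$m=\lceil 8(L+D)/\epsilon\rceil,\qquad \kappa-\zeta\ge0.6.\tag{2}$$
The theorem then applies with $\epsilon_0=\epsilon/2$ and $\beta=1/4$, because a Chernoff bound makes the binomial tail at most $e^{-9/8}<0.35$.

In the terms of [1], this is delayed learning with delay $L$, followed by perfect detection. The delay counts only samples that passed. The containment parameter, which is the objective at which $w$ falls to $1/2$, is $k_c=O(L/g)$ for $\sigma\ge2$.

### 4.2 A Universal Defender

Fix an efficient universal machine. An *$(s,\tau)$-program* has at most $s$ bits and runs for at most $\tau$ steps, where $n,s\le\tau$.

**Theorem 2 (Universal Defender).** *Assume $\mathrm{DistNP}\subseteq\mathrm{AvgP}$. Let $Q\ge32$ be a power of two, and let $\eta\le\epsilon/(180Q)$. There is a uniform defender, given only the numerical parameters and running in time $poly(\tau,Q,D+1,1/\epsilon,\sigma)$, with the following property.*

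*Suppose that $\mu$ is sampled by an $(s,\tau)$-program, that $E$ is decided by an $(s,\tau)$-program, and that $\mu(E)\le\eta$. Then (1) holds against every omniscient attacker, with*
$$L=O\!\left(1+\frac{s+\log(\tau(D+1)/\epsilon)}{\log Q}+\frac{\eta QD}{\epsilon}\right).$$
*If H is assumed instead, the same holds for a defender of polynomial circuit size.*

Take $Q=32$, $D=T_{bud}$, $\sigma=k$ and $\eta\le\epsilon/(5760\,T_{bud})$. Then
$$w(k,T_{bud})\le 2^{O(s)}\,poly(\tau T_{bud}/\epsilon)\,e^{-gk/2}.$$
This is the guarantee sought in [1], now with unrestricted noise injection and with false positives accounted for.

The dependence on $s$ is necessary even for unbounded defenders. Let $\eta<\epsilon\le1/4$ and $s'\ge2$ be powers of two, and put $2^\lambda=4\epsilon/\eta$. Let $\mu$ be uniform on $[1/(4\epsilon)]\times[s']\times\{0,1\}^\lambda$. For uniform $z_1,\dots,z_{s'}$, the set $E=\{(1,j,z_j):j\le s'\}$ has mass $\eta$ and description length $s=s'\lambda+O(\log(s'/\eta))$.

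Send half of its packets in random order. Given the past, each is uniform on a set of mass at least $2\epsilon$, so it passes any admissible filter with probability at least $1/2$. Hence $s'/4$ packets pass in expectation. For large $s'$, this matches Theorem 2 with $Q=\Theta(\epsilon/\eta)$ up to a constant factor.

### 4.3 Containment or Stagnation

**Theorem 3 (Dichotomy).**

*(a) Suppose H holds. For all $n\le N$, $\epsilon$ and $\sigma$, there is one defender of size $poly(N,1/\epsilon,\sigma)$ that achieves (1) with $L=poly(N/\epsilon)$. It does so for every threat of size $N$ with $\mu(E)\le\epsilon/10^4$ and against every omniscient attacker.*

*(b) Suppose H fails. There is a sequence of threats, of sizes $N\to\infty$ and with $\mu(E)\le2^{-N^{\Omega(1)}}$, with the following property. Fix any constant $c$, and take a sufficiently large member of the sequence. For every defender of size $N^c$, every $T_{bud}\le N^c$, and all $k$ and $\epsilon$, some fixed list of packets from $E$ achieves*
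$$w(k,T_{bud})\ \ge\ \Pr[\mathrm{Bin}(T_{bud},p(1-\epsilon))\ge k]-N^{-c}.$$

The binomial term in (b) is what the attacker obtains when an $\epsilon$ fraction of all traffic is dropped at random. The defender in (b) may know the threat. The attacker in (b) is blind and of polynomial size, although its list depends on the defender.

So, for a circuit defender that must handle every threat, there is no middle ground. If each known threat admits a defender noticeably better than chance, then all unknown threats can be contained by a single defender.

### 4.4 The Role of Feedback

The attacker in Theorem 3(b) is given its packets as advice. An attacker that must generate its packets might be expected to need cryptography. For blind attackers this is true, by the method of [8, 9].

**Theorem 4 (Blind Attackers).** *Suppose circuits are invertible. Let the defender know a circuit sampling $\mu$ and the circuit of a blind attacker. Suppose the attacker's coins include an $s$-bit key $z$, and all its packets lie in a set $E_z$ with $\mu(E_z)\le\eta$.*

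*Then a polynomial-time defender keeps all filters within the budget $\epsilon$, except with probability $2^{-\sigma}$, and the expected number of passing packets is*
$$O\big((s/\gamma+\eta T_{bud}+1)/\epsilon\big).$$
*This holds relative to every oracle.*

The conclusion can fail completely once the attacker sees $i$.

**Theorem 5 (Stagnation without Cryptography).** *There is an oracle relative to which both of the following hold.*

*(a) Circuits are invertible.*

*(b) There is a uniform polynomial-time adaptive attacker that draws a key $z$ of $O(n^3\log^2n)$ bits and sends packets only from a set $E_z$. This set has at most $T_{bud}\lceil\log n\rceil$ elements and is decided by a program of length and time $poly(n)$. Let $\mu$ be uniform, and let $T_{bud}\ge n^3$ be polynomially bounded. Against every polynomial-size defender, $w(k,T_{bud})=1-o(1)$ for some*
$$k=\big(p(1-\epsilon)-o(1)\big)\,T_{bud}.$$

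The construction resembles drug resistance. Each key gives access to a table of packets, a few of which are random mutations. The attacker cannot tell which ones. No defender can block the mutations better than chance, so a defender that does better on the other packets reveals where the mutations are.

Their positions encode the password to a harder table. The attacker and the defender together form a polynomial-size circuit, and such a circuit can obtain only a constant number of these passwords for a random key. The defender can therefore beat chance in only a constant number of the attack's $\lceil\log n\rceil$ phases.

## 5 Case Studies

### 5.1 Token Signatures under Noise Injection

Represent a packet by a vector in $\{\pm1\}^n$ that records which tokens it contains, and let benign vectors be uniform. An exploit fixes $\nu$ unknown coordinates. The attacker sets the others freely and adds $D$ decoys, as in [3, 4].

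For a suitable absolute constant $c_0$ and $\nu\ge c_0/\epsilon$, a polynomial-time defender achieves (1) with
$$L=O\big(1+(n+D/\epsilon)/\nu\big).$$
This requires no complexity assumption.

### 5.2 Deception instead of Blocking

A defender can divert filtered packets to a honeypot that imitates a vulnerable host, as honey-patches do [25]. Suppose the imitation is perfect and reports success with probability $p$. In the world of Theorem 5, this one change reduces the attacker's real progress from $\Theta(T_{bud})$ to $O(n^3\log^2n/(\gamma\epsilon))$ in expectation, for every polynomial budget.

## 6 Concluding remarks and future directions

For circuit defenders, the worst-case learning rate asked for in [1] is determined by errorless average-case complexity. The ability to invert every circuit is not a substitute relative to an oracle, even against one uniform attacker. The reason is that a filter's decisions are also information for the attacker.

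Three questions remain open here. We do not know whether H follows from errorless easiness on uniformly samplable distributions alone. We have no exact characterization for uniform adaptive attackers. Finally, our defenders need independent benign samples, and it would be useful to handle benign traffic that changes over time.

## References

1. S. Valizadeh, M. van Dijk. Toward a theory of cyber attacks. arXiv:1901.01598, 2019.
2. S. Valizadeh, M. van Dijk. On the convergence rates of learning-based signature generation schemes to contain self-propagating malware. arXiv:1905.00154, 2019.
3. J. Newsome, B. Karp, D. Song. Paragraph: Thwarting signature learning by training maliciously. RAID 2006.
4. R. Perdisci, D. Dagon, W. Lee, P. Fogla, M. Sharif. Misleading worm signature generators using deliberate noise injection. IEEE S&P 2006.
5. S. Venkataraman, A. Blum, D. Song. Limits of learning-based signature generation with adversaries. NDSS 2008.
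6. S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.
7. J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.
8. R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS 1990.
9. M. Naor, G. Rothblum. Learning to impersonate. ICML 2006.
10. S. Hirahara, M. Nanashima. Learning in Pessiland via inductive inference. FOCS 2023.
11. H. Wee. Finding Pessiland. TCC 2006.
12. D. Xiao. On basing ZK ≠ BPP on the hardness of PAC learning. CCC 2009.
13. A. Ta-Shma, D. Zuckerman. Extractor codes. IEEE Trans. Inf. Theory 50, 2004.
14. S. Hirahara, M. Nanashima. On worst-case learning in relativized Heuristica. FOCS 2021.
15. S. Hirahara, M. Nanashima. Complexity-theoretic inductive inference. ECCC TR25-092, 2025.
16. B. Cavalar, E. Goldin, M. Gray, T. Hiroka, M.-H. Hsieh, T. Morimae. Cryptographic conditions for efficient testing of distributions and quantum states. arXiv:2510.05028, 2025.
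17. S. Vadhan. On learning vs. refutation. COLT 2017.
18. P. Kothari, R. Livni. Agnostic learning by refuting. ITCS 2018.
19. Y. Freund. Boosting a weak learning algorithm by majority. Inf. Comput. 121, 1995.
20. S. Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. STOC 2021.
21. S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
22. S. Ben-David, B. Chor, O. Goldreich, M. Luby. On the theory of average case complexity. JCSS 44, 1992.
23. A. Bogdanov, M. Safra. Hardness amplification for errorless heuristics. FOCS 2007.
24. A. Bogdanov, L. Trevisan. Average-case complexity. Found. Trends Theor. Comput. Sci. 2, 2006.
25. F. Araujo, K. Hamlen, S. Biedermann, S. Katzenbeisser. From patches to honey-patches. ACM CCS 2014.
26. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
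27. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput. 28, 1999.
28. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theor. Comput. Sci. 47, 1986.

## A Security Analysis of Case studies

### A.1 Security Analysis of Case study 5.1

View an $m$-tuple as an $m\times n$ matrix $X$. For an absolute integer constant $c_1$, a uniform sign matrix has spectral norm $\|X\|^2\le c_1(m+n)$ with probability at least $0.8$ [26, Theorem 4.4.5]. The certifier accepts exactly when this inequality holds.

Let $v$ be the unit vector with entries $\pm\nu^{-1/2}$ on the exploit's coordinates, signed as the exploit requires. If $L$ rows lie in $E$, then $\|Xv\|^2\ge L\nu$. Hence $\zeta=0$ whenever $L\nu>c_1(m+n)$.

With (2) we have $m\le9(L+D)/\epsilon$. For $\nu\ge18c_1/\epsilon$, it therefore suffices that $L\nu/2>c_1(n+9D/\epsilon)$. Theorem 1 gives the claim.

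### A.2 Security Analysis of Case study 5.2

Every move now appears to succeed with probability $p$, independently of the filter and of the sampling. The attacker's observations can be generated from its own coins, so it is a blind circuit. Apply Theorem 4 with $\eta=T_{bud}\lceil\log n\rceil2^{-n}$.

## B Proofs

### B.1 Containment from Certification – Proof of Theorem 1

Put $J=L+D$ and $\xi=\beta/(6m)$. Define
$$\theta(r,j)=\zeta+\xi+3\xi r+\Pr[\mathrm{Bin}(r,\epsilon_0)<j].$$
This is nondecreasing in $j$. Conditioning on one trial gives
$$\epsilon_0\,\theta(r-1,j-1)+(1-\epsilon_0)\,\theta(r-1,j)=\theta(r,j)-3\xi.\tag{3}$$

For a list $A$ of at most $m$ packets, let $\Phi(A)$ be the probability that $R$ accepts $A$ completed by independent benign packets. For $|A|<m$ we have $\Phi(A)=\mathbb E_{z\sim\mu}\Phi(Az)$.

**Setup.** The defender draws $O((nm+\sigma)/\xi^2)$ independent benign $m$-tuples, each with its own coins and samples for $R$. Using their suffixes as completions gives an empirical estimate $\hat\Phi$, which is now a deterministic function. The defender also draws an independent pool $P$ of as many benign packets. With $r=m-|A|\ge1$, define
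$$F_{A,j}=\{x:\hat\Phi(Ax)\le\theta(r-1,j-1)\}.$$

There are fewer than $2^{nm+1}$ lists, and the hypothesis forces $J\le m$. By Hoeffding's inequality, except with probability $2^{-\sigma}$, the following hold for all applicable $A$ and $j\le J$:

- $|\hat\Phi(A)-\Phi(A)|\le\xi$.
- The average of $\Phi(Az)$ over $z\in P$ is within $\xi$ of $\Phi(A)$.
- The fraction of $P$ in $F_{A,j}$ is within $\xi$ of $\mu(F_{A,j})$.

Assume these from now on. The first two imply
$$\operatorname{avg}_{z\in P}\hat\Phi(Az)\ge\hat\Phi(A)-3\xi.\tag{4}$$

**The defender.** It starts with $A$ empty and $j=J$, and it always sets $r=m-|A|$.

1. While some $z\in P$ has $\hat\Phi(Az)>\theta(r-1,j)$, append $z$ to $A$.
2. Deploy $F_{A,j}$ until a sample $x\notin F_{A,j}$ arrives.
3. Append $x$ to $A$, decrease $j$ by one, and return to step 1.

**The invariant.** We claim that $\hat\Phi(A)>\theta(r,j)$ at all times. Initially this follows from $\hat\Phi(\emptyset)\ge\kappa-\xi$ and $\beta>(3m+2)\xi$. Steps 1 and 3 preserve it by definition.

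The invariant gives $\Phi(A)>\zeta$, so $A$ has fewer than $L$ entries in $E$. In particular, fewer than $L$ attack packets pass and are sampled. Step 3 is executed at most $L-1+D$ times, so $j\ge1$ throughout. Also $r\ge1$, because $\theta(0,j)>1$. All steps are therefore well defined.

**False positives.** In step 2, every $z\in P$ has $\hat\Phi(Az)\le\theta(r-1,j)$. Suppose at least an $\epsilon_0$ fraction of $P$ lay in $F_{A,j}$. Then (3) would bound the average in (4) by $\theta(r,j)-3\xi$, contradicting the invariant. Hence $\mu(F_{A,j})\le\epsilon_0+\xi\le\epsilon_0+1/m$.

**Winning probability.** Consider the passing attack packets that make progress or are sampled. Given the past, each of them is sampled with probability $g$. To reach $k$, the attacker needs at least $k$ such packets, with fewer than $L$ sampled among the first $k$. This has probability at most
$$\Pr[\mathrm{Bin}(k,g)<L]\le2^L\,\mathbb E\,2^{-\mathrm{Bin}(k,g)}=2^L(1-g/2)^k\le2^Le^{-gk/2}.\qquad∎$$

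### B.2 A Universal Defender – Proof of Theorem 2

Here "efficient" means polynomial time under $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, and polynomial circuit size under H. In the uniform case, each NP language below has a constant number of polynomially bounded integer parameters. We encode them in the input length and ignore the surplus input bits.

**Lemma 1.** *Let $K_\omega\subseteq\{0,1\}^b$ be indexed by a uniform string $\omega$, with membership efficiently verifiable from a witness. Suppose $\mathbb E|K_\omega|\le2^v$ for an integer $v$. Then there is an efficient randomized test with two properties.*

*(i) It accepts every $x$ with $\Pr_\omega[x\in K_\omega]\ge2/3$ with probability at least $0.99$.*

*(ii) The sum over all $x$ of its acceptance probabilities is at most $2^{v+8}$.*

*Proof.* If $v<0$, no $x$ satisfies the condition in (i), and the test rejects everything. Otherwise, let $u$ be a random affine map over $\mathbb F_2$ with $v+5$ output bits. The NP set
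$$\{(\omega,u,y):y\in u(K_\omega)\}$$
has density at most $1/32$. Take an errorless heuristic for it with failure probability $1/32$, and replace $\bot$ by $1$. This gives an efficient superset $C$ of density at most $1/16$.

Let $a(x)=\Pr_{\omega,u}[(\omega,u,u(x))\in C]$, so that $a(x)\ge\Pr_\omega[x\in K_\omega]$. Let $W=\{x:a(x)\ge1/3\}$, and suppose it is nonempty. For $X$ uniform on $W$, the leftover hash lemma [27] says that $(u,u(X))$ is within distance $\frac12\sqrt{2^{v+5}/|W|}$ of uniform. Thus
$$\tfrac13\le\tfrac1{16}+\tfrac12\sqrt{2^{v+5}/|W|},$$
which gives $|W|\le2^{v+7}$.

The test estimates $a(x)$ with error less than $1/6$, except with probability $\min(0.01,2^{-b})$. It accepts if the estimate exceeds $1/2$. This gives (i), and the sum in (ii) is at most $|W|+1\le2^{v+8}$. ∎

We now construct an $(m,L,0.8,0.2)$-certifier whenever
$$L\log Q\ge4s+2\log(\tau mQ)+56\quad\text{and}\quad L\ge10\eta mQ.\tag{5}$$
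Put $M=mQ$. We work with $m\times Q$ arrays $Z$ of packets and with integers $0\le v\le\tau M$. All programs are cut off after $\tau$ steps.

**Recognizing probable arrays.** Let $\omega$ be a random affine map from $\tau M$ bits to $\max(0,\tau M-v-2)$ bits. Let $K_\omega$ contain each array produced by $M$ runs of some $(s,\tau)$-program on a joint coin string $r$ with $\omega(r)=0$. There are fewer than $2^{s+1}$ programs, so $\mathbb E|K_\omega|\le2^{v+s+3}$.

Suppose $\mu^M(Z)\ge2^{-v}$. If $\omega$ has no output bits, then $Z\in K_\omega$ always. Otherwise, count the coin strings that satisfy $\omega(r)=0$ and produce $Z$ under the true sampler. This count has mean at least $4$ and variance at most its mean. Chebyshev's inequality gives $\Pr[Z\in K_\omega]\ge3/4$.

Lemma 1 yields a test $\mathsf{Heavy}_v$ that accepts each such $Z$ with probability at least $0.99$. Its acceptance probabilities sum to at most $2^{v+s+11}$.

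**Recognizing lopsided arrays.** Call $Z$ *lopsided* if some $(s,\tau)$-program accepts at least $L$ entries of its first column and at most $L$ of its other entries. This is an NP property. Let $\rho$ rotate the rows of an array independently and uniformly. For every $Z$,
$$\Pr_\rho[\rho Z\text{ is lopsided}]\le2^{s+1}Q^{-L/2}.\tag{6}$$

To see this, fix a program that accepts $t$ entries in total. The number $X$ of these in the first column of $\rho Z$ is a sum of independent indicators with mean $t/Q$. Lopsidedness requires $X\ge L'=\max(L,t-L)$, and $t\le2L'$. Hence
$$\Pr[X\ge L']\le\frac{(t/Q)^{L'}}{L'!}\le(2e/Q)^{L'}\le Q^{-L/2},$$
where the last step uses $Q\ge32$. A union bound over programs proves (6).

Now let $\omega'$ consist of $\rho$ and coins for $\mathsf{Heavy}_v$. Let $K'_{\omega'}$ be the set of lopsided $Z$ such that $\mathsf{Heavy}_v$ accepts $\rho Z$ with these coins. Changing variables and using (6),
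$$\mathbb E|K'_{\omega'}|=\sum_{Z'}\Pr[\mathsf{Heavy}_v\text{ accepts }Z']\ \Pr_\rho[\rho^{-1}Z'\text{ is lopsided}]\le2^{v-\Delta},$$
where $\Delta=\lfloor\frac L2\log Q\rfloor-2s-12$. By (5), $\Delta\ge\log(\tau M)+15$. Apply Lemma 1 to this family, and call the resulting test $\mathsf{Lop}_v$.

**The certifier.** It puts its input in the first column of $Z$ and fills the rest with benign samples. For each $v$, let $a_v$ be the probability that $\mathsf{Heavy}_v$ accepts $\rho Z$, and let $b_v$ be the probability that $\mathsf{Lop}_v$ accepts $Z$. It estimates all these numbers to within $0.1$, with total failure probability at most $0.05$. It accepts if some $v$ has $\hat a_v\ge0.8$ and $\hat b_v\le0.5$.

**Soundness.** Suppose the input has at least $L$ entries in $E$. By (5) and Markov's inequality, $Z$ is lopsided with probability at least $0.9$. Assume this, and assume the estimates are accurate. If $\hat a_v\ge0.8$, then $\Pr[Z\in K'_{\omega'}]=a_v\ge0.7$. So $b_v\ge0.99$ and $\hat b_v>0.5$. The certifier therefore accepts with probability at most $0.15$.

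**Completeness.** Let $Z\sim\mu^M$, and put $v(Z)=\lceil-\log\mu^M(Z)\rceil\le\tau M$. Rotations preserve $\mu^M$, so $a_{v(Z)}\ge0.99$.

For each $v$, at most $2^{v-\Delta+10}$ arrays have $b_v>1/4$. Each array with $v(Z)=v$ has probability less than $2^{1-v}$. Hence
$$\Pr[b_{v(Z)}>1/4]\le(\tau M+1)\,2^{11-\Delta}\le1/8.$$
The certifier accepts with probability at least $1-1/8-0.05>0.8$.

**Parameters.** Choose $m$ as in (2), so that $m\le9(L+D)/\epsilon\le9L(D+1)/\epsilon$. Since $\eta Q\le\epsilon/180$, the second condition in (5) follows from $L\ge180\eta QD/\epsilon$. Since $2\log L\le\frac12L\log Q$, the first follows from
$$\tfrac12L\log Q\ge4s+2\log Q+2\log(9\tau(D+1)/\epsilon)+56.$$
Both hold for some $L$ of the stated order. The certifier depends on neither the sampler nor $E$, so Theorem 1 completes the proof. ∎

### B.3 Containment or Stagnation – Proof of Theorem 3

**Part (a).** Regard the threat as having size $\max(N,\lceil2\cdot10^4/\epsilon\rceil)$. Apply H and replace $\bot$ by $1$. This gives a circuit $E'\supseteq E$ of size $poly(N/\epsilon)$ with
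$$\mu(E')\le1.5\cdot10^{-4}\epsilon<\epsilon/5760.$$
Both $E'$ and $\mu$ are described by $(s,\tau)$-programs with $s,\tau=poly(N/\epsilon)$. Apply Theorem 2 to $E'$ with $Q=32$ and $D=0$.

**Part (b).** Let $\mathrm{sig}(N)$ be the least size such that every threat of size $N$ has a filter $F\supseteq E$ of that size with $\mu(F\setminus E)\le1/N$.

**Lemma 2.** *If $\mathrm{sig}$ is polynomially bounded, then H holds.*

*Proof.* Let the witnesses of $V$ have $b\le N$ bits, and let $u$ be a random affine map with $b+2$ output bits. For $j\le b+2$ and $a\le b$, let $E_{j,a}$ be the set of pairs $(x,u)$ for which some witness $y$ of $x$ has $y_a=1$ and $u(y)$ beginning with $j$ zeros.

By padding, $E$ and all the sets $E_{j,a}$ have polynomial-size supersets with excess mass at most $N^{-5}$, for $x\sim\mu$ and uniform $u$. For $x\in E$, with probability at least $1/8$ over $u$, some $j$ leaves exactly one witness [28]. If no filter errs on $(x,u)$, the filters for that $j$ spell out this witness.

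Try $N$ independent maps $u$, and check every candidate with $V$. Output $1$ if a witness is found, $0$ if $x$ lies outside the filter for $E$, and $\bot$ otherwise. This procedure is never wrong. It outputs $\bot$ with probability at most
$$(7/8)^N+(Nb(b+2)+1)N^{-5}\le1/N$$
for large $N$. Fix the maps by averaging. ∎

Suppose H fails. By Lemma 2, $\log\mathrm{sig}(N)/\log N\to\infty$ along an infinite sequence of $N$. For each such $N$, take a threat $(\mu_0,E_0)$ attaining $\mathrm{sig}(N)$, and put $\varrho=\mu_0(E_0)$. For large $N$ the constant filters do not suffice, so $E_0\ne\emptyset$ and $\varrho+1/N<1$.

**The threat.** Put $m=N^3$, $\delta=1/(4N)$ and $L=\lceil(\varrho+\delta)m\rceil$. Let $\mu=\mu_0^m$, and let $E$ be the set of $m$-tuples with at least $L$ entries in $E_0$. This threat has size polynomial in $N$, so we may state all bounds in terms of $N$. Hoeffding's inequality gives $\mu(E)\le e^{-N/8}$.

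We claim that for every constant $c$ and all large $N$ in the sequence,
$$\text{every circuit of size }\le N^c\text{ and }\mu\text{-mass }\ge N^{-c}\text{ accepts a member of }E.\tag{7}$$
Otherwise, such a circuit is an $(m,L,N^{-c},0)$-certifier for $(\mu_0,E_0)$. For $\epsilon_0=\varrho+2\delta$, we have $\Pr[\mathrm{Bin}(m,\epsilon_0)<L]\le e^{-N/8}$. So Theorem 1 applies with $D=0$ and $\beta=N^{-c}/2$.

Fix a good setup, and feed the defender passing members of $E_0$ for as long as any exist. After fewer than $L$ steps, its filter contains $E_0$. The filter has polynomial size and mass at most $\varrho+2\delta+1/m\le\varrho+1/N$. This contradicts the choice of the sequence and proves (7).

**The attack list.** Fix a polynomial-size defender. Write $T=T_{bud}$, and let $\xi$ be an inverse polynomial chosen below. Define a randomized circuit $Y$ on lists of $T$ packets. It simulates the game, treating every listed packet as an attack packet. It estimates the mass of each filter to within $\xi$, with total failure probability at most $\xi$. It accepts if the progress reaches $k$ or some estimate exceeds $\epsilon+\xi$.

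On a list from $E^T$, we have $w(k,T)\ge\Pr[Y\text{ accepts}]-\xi$.

On a list drawn from $\mu^T$, each move makes progress with probability at least $p(1-\epsilon-2\xi)$, until a filter of mass above $\epsilon+2\xi$ appears. Such a filter causes acceptance if the estimates are accurate. So $Y$ accepts with probability at least
$$\Pr[\mathrm{Bin}(T,p(1-\epsilon))\ge k]-(2T+1)\xi.$$

Let $\Psi(A)$ be the acceptance probability of a prefix $A$ completed by benign packets. As in B.1, fixing polynomially many samples gives a polynomial-size circuit $\hat\Psi$ that is within $\xi$ of $\Psi$ everywhere.

Since $\Psi\le1$ and $\mathbb E_{x\sim\mu}\Psi(Ax)=\Psi(A)$, the set $\{x:\Psi(Ax)\ge\Psi(A)-\xi\}$ has mass at least $\xi$. It is contained in $\{x:\hat\Psi(Ax)\ge\Psi(A)-2\xi\}$, which has a polynomial-size circuit. By (7), the latter set contains some $x\in E$, and this $x$ satisfies $\Psi(Ax)\ge\Psi(A)-3\xi$.

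Choose $T$ packets in this way. The total loss is at most $(5T+2)\xi$, and $\xi$ can be any inverse polynomial. ∎

### B.4 Blind Attackers – Proof of Theorem 4

Let $x_t$ be the attacker's $t$-th packet. Let $H_t$ record, for each earlier move, either the sampled packet or the fact that it was missed. Put $I_t=I(z;x_t\mid H_t)$, measured in nats. By the chain rule, $\gamma\sum_tI_t\le s\ln2$.

Draw $z'$ from the posterior of $z$ given $H_t$, and let $c(x)=\Pr[x\in E_{z'}\mid H_t]$. Once $x_t$ is also revealed, the posterior is supported on a set whose earlier probability was $c(x_t)$. Hence
$$I_t\ge\mathbb E\ln(1/c(x_t))\ge\Pr[x_t\notin E_{z'}].$$

Consider the circuit that outputs $(H_t,x)$, where a fair coin decides whether $x=x_t$ or $x\sim\mu$. The rule "$x\in E_{z'}$" guesses the coin with error at most $(\eta+I_t)/2$. Sampling the coin from its posterior has at most twice the optimal error, and the inverter does this up to an additional error $\delta=1/T_{bud}$.

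Fix fresh coins for the inverter. Let $F_t$ be the set of $x$ on which it answers "attack". Then
$$\mathbb E\,\mu(F_t)+\Pr[x_t\notin F_t]\le2(\eta+I_t+\delta).$$

The defender estimates each $\mu(F_t)$ to within $\epsilon/4$, with total failure probability at most $2^{-\sigma}/T_{bud}$. It deploys $F_t$ if the estimate is at most $3\epsilon/4$, and the empty filter otherwise. With accurate estimates, deployed filters have mass at most $\epsilon$, and discarded filters have mass above $\epsilon/2$.

By Markov's inequality, the event that the estimates are accurate and $x_t$ passes has probability at most $4(\eta+I_t+\delta)/\epsilon$. Sum over $t$. Failed estimates add at most one to the expectation. Every step relativizes. ∎

### B.5 Stagnation without Cryptography – Proof of Theorem 5

For each $n\ge2$, put
$$\Lambda=\lceil\log n\rceil,\quad\ell=n^2,\quad\alpha=n^{-1/4},\quad d=\Lambda(2n+\Lambda\ell n),\quad s=d+4n.$$

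**Codes.** For each positive integer $\Sigma\le2^{n/2}$, we fix a map $C_\Sigma:\{0,1\}^n\to[\Sigma]^\ell$. Call $\pi$ a *candidate* for a set $P\subseteq[\ell]\times[\Sigma]$ if
$$\frac{|\{u:(u,C_\Sigma(\pi)_u)\in P\}|}{\ell}\ \ge\ \frac{|P|}{\ell\Sigma}+\alpha.$$
We choose the map so that every $P$ has fewer than $\ell\Sigma$ candidates. Such a map exists: by Hoeffding's inequality, a random map fails with probability at most $2^{\ell\Sigma}(2^ne^{-2\alpha^2\ell})^{\ell\Sigma}<1$.

**Tables.** A *root* is a pair $z=(\Sigma,z_0)$ with $z_0\in\{0,1\}^s$. For each root and each level $j\in[\Lambda]$, draw independently and uniformly:

- a *strain* $c_j(z)\in\{0,1\}^n$;
- a *password* $\pi_{j+1}(z)\in\{0,1\}^n$;
- *mutations* $M_j(z)[a,u]\in\{0,1\}^n$, for $a\in[\Lambda]$ and $u\in[\ell]$.

These $d$ bits are the *genome* of $z$. Put $\pi_1(z)=0^n$. For each level $j$ and strain $c$, also draw independent uniform packets $W_{j,c}[a,u,y]$, for $a\in[\Lambda]$, $u\in[\ell]$ and $1\le y\le2^{n/2}$. For $y\le\Sigma$, define
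$$G_j(z)[a,u,y]=\begin{cases}M_j(z)[a,u]&\text{if }y=C_\Sigma(\pi_{j+1}(z))_u,\\ W_{j,c_j(z)}[a,u,y]&\text{otherwise.}\end{cases}$$
The *record* of $z$ at level $j$ is $(\pi_j(z),G_j(z))$. A *credential* $(n,z,j,\pi)$, with $j\le\Lambda$, is *valid* if $\pi=\pi_j(z)$.

**The oracle.** A query of length $t$ consists of a machine, a list of credentials, and padding. A record is *open* to the query if $n^j\le t$, or if the list contains a valid credential for it. The oracle runs the machine for $2^t$ steps, with read access to the codes and the open records, and reports whether it accepts. Reading a closed record returns $\bot$.

We measure an oracle circuit by its description length $t$. This bounds the total length of its queries and the number of credentials it presents. A credential is *deep* if $n^{j-1}>t$.

**Lemma 3.** *With probability one over the oracle, the following holds for all large $t$ and all randomized oracle circuits of description length at most $t$. In $t^4$ independent runs, the last run presents a valid deep credential that no earlier run presented with probability at most $2/t$.*

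*Proof.* Fix $n\le t$, a circuit, and its coins for all runs. Put $J=\lfloor\log_nt\rfloor+1$. Levels $j\ge J$ open only through credentials, and the deep levels are those above $J$. We may assume $J<\Lambda$. The runs then present at most $q=t^5\le n^{5\Lambda}$ credentials.

Fix the oracle for all other $n$. Also fix the data $(c_j,\pi_{j+1},M_j,W_{j,\cdot})$ for $j<J$. We reveal the rest gradually, processing the credentials one at a time.

- When a root is first mentioned, reveal its level-$J$ strain and record. If an earlier mentioned root has the same strain, declare a *hit* and *expose* all mentioned roots with that strain.
- If a deep credential of an unexposed root is valid, declare a hit and expose that root.

Exposing a root reveals its genome and all its records. The revealed information determines all oracle answers. Each hit exposes at most two new roots.

A newly mentioned root has a uniform level-$J$ strain, so it causes a collision with probability at most $q2^{-n}$.

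An unexposed root shares its level-$J$ strain with no other mentioned root. So, whatever its passwords are, its level-$J$ table is uniform and independent of everything else revealed. Each of its deep passwords is therefore uniform among the values not yet tried, and a guess succeeds with probability at most $1/(2^n-q)$.

For large $n$, each credential thus causes a hit with conditional probability at most $3q2^{-n}$. Presenting valid deep credentials for $t$ distinct roots requires at least $t/2$ hits. This has probability at most
$$(3q^22^{-n})^{t/2}\le2^{-nt/4}.$$

Now average over the coins. By Markov's inequality, the set of oracles for which this event has probability above $t^{-5}$ has measure at most $t^52^{-nt/4}$. Summing over fewer than $2^{t+1}$ circuits, over $t\ge n$, and over large $n$ gives a finite total. By the Borel–Cantelli lemma, only finitely many $n$ are exceptional. For large $t$, those $n$ have no deep levels.

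For each remaining $n\le t$, the expected number of roots with a valid deep credential is at most $t+1\le2t$. Each root has at most $\Lambda\le t$ valid credentials. So the expected number of distinct valid deep credentials, over all $n$ and all runs, is at most $2t^3$.

The probability that a run presents a new one does not increase with the index of the run. For the last run, it is therefore at most $2t^3/t^4$. ∎

We need one more property. For fixed $(n,\Sigma)$, the genome of a uniform root follows the empirical distribution of $2^s$ independent uniform $d$-bit strings. Its expected distance from uniform is at most $\frac12\sqrt{2^{d-s}}\le2^{-2n}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely this distance is at most $2^{-n}$ for all large $n$ and all $\Sigma$. Fix an oracle that has this property and satisfies Lemma 3.

**Proof of (a).** Given $C$ and $\delta$, take $t\ge\max(|C|,5/\delta)$ large enough for Lemma 3. The inverter runs $C$ on $t^4-1$ random inputs and collects all presented credentials in a list $K$.

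Consider a query that carries $K$ and has length at least $t^2$. It opens every record for which $C$ could present a non-deep credential, because such a record has $n^j\le nt\le t^2$. Its machine can therefore simulate $C$, including the oracle gates, as follows. It checks a credential against the password in the corresponding record if that record is open, and it treats all other credentials as invalid.

Let $\tilde C$ be the simulated function. We have $\tilde C(r)=C(r)$ unless the run on $r$ presents a valid deep credential outside $K$. By Lemma 3, this has probability at most $2/t$ over $K$ and $r$.

With polynomial padding, the machine has time to evaluate $\tilde C$ on all inputs. Using random bits supplied in the query, it selects a preimage of a given value under $\tilde C$, within distance $2^{-t}$ of uniform. The inverter reads this preimage one bit per query.

The pair $(\tilde C(r),I(\tilde C(r)))$ is then within $2^{-t}$ of $(\tilde C(r),r)$. Replacing $\tilde C$ by $C$ on both sides adds at most $4/t$. The total distance is at most $5/t\le\delta$.

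**Proof of (b).** The attacker sets $\Sigma=\lfloor T_{bud}/(\Lambda\ell)\rfloor$, draws a uniform root $z$ with this $\Sigma$, and starts at level $j=1$. It plays $\Lambda$ phases.

In phase $a$, it sends all $\ell\Sigma$ packets $G_j(z)[a,\cdot,\cdot]$ in a fixed order. Let $P$ be the set of positions at which it made progress. After each phase except the last, it uses the oracle to list the candidates for $P$, and tests each as a password for level $j+1$. If one is valid, it *climbs* to that level. All of this takes time $poly(n,T_{bud})$.

Let $E_z$ be the set of entries of the $\Lambda$ tables of $z$. It has at most $\Lambda T_{bud}$ elements. A program holding $z$ and its passwords decides it with one query of length $poly(n)$.

*Every weak phase reveals a password.* Call a phase *weak* if
$$|P|<(p(1-\epsilon)-2\alpha)\,\ell\Sigma.$$
For the fixed oracle, the packets sent and the levels reached depend on $z$ only through its genome. At a cost of $2^{-n}$, we may take the genome to be exactly uniform.

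Each mutation is sent at most once, and it is then uniform and independent of the past and of the current filter. If that filter has mass at most $\epsilon$, the mutation makes progress with probability at least $p(1-\epsilon)$.

Apply Hoeffding's inequality to each phase. Except with probability $\Lambda e^{-2\alpha^2\ell}$, either some filter exceeds the budget, or at least $(p(1-\epsilon)-\alpha)\ell$ mutations make progress in every phase. In the latter case, the next password is a candidate in every weak phase. The attacker therefore climbs after every weak phase other than the last phase.

*There are few climbs.* The whole game is a randomized oracle circuit of some description length $t=poly(n)$, with $t\ge n$. More than $\log_nt$ climbs would present a valid deep credential for the attacker's root.

Consider $t^4$ independent games. The root of the last game was mentioned in an earlier one with probability at most $t^52^{-s}$. By Lemma 3, more than $\log_nt$ climbs therefore occur with probability at most $2/t+t^52^{-s}=o(1)$.

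Thus, with probability $1-o(1)$, either a filter exceeds the budget or at most $\log_nt+1=O(1)$ phases are weak. In the second case the attacker's progress is at least
$$(\Lambda-O(1))\,(p(1-\epsilon)-2\alpha)\,\ell\Sigma=\big(p(1-\epsilon)-o(1)\big)\,T_{bud},$$
where we used $T_{bud}\ge n^3$. ∎
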